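# A Short Proof of Truthfulness and Logarithmic Δ-Regret for the Δ-UCB Mechanism in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-armed bandit (MAB) mechanisms allocate advertising slots while learning click probabilities and eliciting private values. Padmanabhan, Bhat, Prabuchandran, Shevade and Narahari showed that their deterministic mechanism Δ-UCB is dominant strategy incentive compatible (DSIC), individually rational (IR), and has Δ-regret $O(\log T)$ over $T$ rounds. We give a short, self-contained proof with a slightly better bound. Truthfulness follows from one inequality about prices. The regret bound follows from one second-order Taylor estimate for the difference of two scores. We treat the single slot first and then obtain the multi-slot result from the same estimate. For several slots the original paper describes two estimators. We prove the logarithmic bound for one, show that the other can have linear Δ-regret as printed, and repair it.

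## 1 Introduction

In a stochastic MAB problem, a planner repeatedly chooses among arms with unknown mean rewards. In a sponsored search auction (SSA), the arms are advertisers. The welfare produced by an ad is its click through rate (CTR) times its value per click. The first factor must be learnt, and the second must be elicited from an agent who may lie.

For deterministic truthful mechanisms this combination forces worst case regret $\Omega(T^{2/3})$ [2]. Padmanabhan et al. [10] therefore let the planner disregard welfare gaps smaller than a tolerance $\Delta$, and call the remaining loss the Δ-regret. Their main result is that Δ-UCB is DSIC and IR and has expected Δ-regret $O(\log T)$ [10, Theorems 1 and 3].

Their regret proof is modelled on the analysis of adaptive upper confidence bound (UCB) algorithms. It controls confidence intervals for all agents at all times, distinguishes three ways in which a poor agent can win, and conditions on a good event. A second chain of lemmas handles several slots.

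Δ-UCB, however, makes only one decision that depends on the data: it sorts the agents once, after a fixed sampling schedule. It is therefore enough to bound the probability that two well separated agents are sorted in the wrong order. The indices never have to be read as confidence bounds.

### Contributions:

(1) We prove the main result of [10] for the unmodified single slot mechanism. The regret bound needs one lemma, and no concentration inequality or mechanism design theorem is quoted.

(2) We obtain the bound $8K\theta_{\max}^3\log T/\Delta^2$ for every $T\ge2$. This removes the additive term of [10] and its assumptions $K\ll T$ and $\theta_{\max}\ll T$. The proof also covers the case where exploration stops partway through a round-robin cycle.

(3) We derive the multi-slot bound from the same lemma, for the version of the mechanism that learns from the top slot. The factor $M$ in [10] improves to $\Gamma_1+\dots+\Gamma_M$. The version that pools all slots needs a different exploration length, which we supply.

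## 2 Relevant Work

Babaioff, Sharma and Slivkins [2] characterize deterministic truthful MAB mechanisms and prove the $T^{2/3}$ barrier for welfare. Devanur and Kakade [4] prove it for revenue. Gatti et al. [5] study mechanisms with several slots. We know of no proof for Δ-UCB other than that of [10].

Merlis and Mannor [9] study losses that ignore small gaps, under the name lenient regret, without incentives. The revised version of [10] also has a lower bound on Δ-regret for general algorithms. That is a separate result, which we do not reprove; see also [9, Theorem 1].

There are two standard analyses of uniform exploration. One conditions on all estimates being accurate [11, Chapter 1]. The other compares each arm directly with the best arm, as in Bubeck, Munos and Stoltz [3, Proposition 1]. The latter is the closest antecedent of our proof. Lemma 1 adapts it to unequal valuations, unequal sample counts and the UCB bonus. The Taylor argument inside the lemma is Hoeffding's [7].

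Bounding the loss of a ranking by a sum over pairs is familiar from online learning to rank, for example in Lattimore et al. [8]. The price argument is Vickrey's [12]. The multi-slot prices are the laddered prices of Aggarwal, Goel and Motwani [1], and we use the well known view of a position auction as a mixture of $k$-unit auctions [6, Section 3.4].

None of these devices is new. Our contribution is to show that they replace the whole analysis in [10], as Table 1 summarizes.

| | Proof in [10] | Present proof |
|---|---|---|
| Single slot truthfulness | Six bidding cases | One inequality |
| Auxiliary results for single slot regret | Three lemmas and a theorem | One lemma |
| Further auxiliary results for several slots | Four lemmas and a theorem | None |
| Confidence intervals and good event | Used | Not used |
| Results quoted | Hoeffding's inequality, weighted VCG | None |

*Table 1: Comparison of the two proofs.*

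## 3 The Model: Single Slot SSA

There are $K\ge2$ agents and $T\ge2$ rounds. Agent $i\in[K]$ has a private value per click $\theta_i\in[0,\theta_{\max}]$, where $\theta_{\max}>0$ is known, and submits one bid $b_i\ge0$.

The click realization $\rho$ records whether agent $i$ would be clicked if seen in round $t$. Its entries $\rho_i(t)$ are Bernoulli variables with unknown means $\mu_i$, independent across rounds. In round $t$ the planner displays an agent $I_t$ and observes only $\rho_{I_t}(t)$.

Write $W_i=\mu_i\theta_i$. Let $i_*$ maximize $W_i$, and put $W_*=W_{i_*}$. For a tolerance $\Delta>0$,

$$
\Delta\text{-regret}=\sum_{t=1}^T (W_*-W_{I_t})\,\mathbf 1[W_*-W_{I_t}\ge\Delta].
$$

Regret is evaluated at truthful bids. Logarithms are natural, and $y_+=\max(y,0)$.

## 4 The Mechanism: Δ-UCB

The following is Algorithm 1 of [10], omitting the quantities that affect neither allocations nor payments.

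> **Δ-UCB for a single slot.** Let $x=8\theta_{\max}^2\log T/\Delta^2$ and $\gamma=\lceil Kx\rceil$.
>
> 1. *Exploration.* For the first $\min(\gamma,T)$ rounds, display the agents cyclically and charge nothing.
> 2. *Scores.* If agent $i$ was displayed $N_i$ times and has empirical CTR $\widehat\mu_i$, set
> $$\widehat\mu_i^+=\widehat\mu_i+\sqrt{2\log T/N_i},\qquad s_i=\widehat\mu_i^+b_i.$$
> 3. *Exploitation.* In all remaining rounds, display the agent $i$ with the highest score. Charge $\max_{j\ne i}s_j/\widehat\mu_i^+$ per click.

Ties are broken in a fixed order. An agent who was never sampled receives index $1$; this convention is needed only if $\Delta>\theta_{\max}$.

### 4.1 Properties of Δ-UCB

If agent $i$ is charged $P_i^t$ per click, its utility in round $t$ is $(\theta_i-P_i^t)\mathbf 1[I_t=i]\rho_i(t)$.

**Definition 1 (DSIC).** A mechanism is DSIC if the bid $b_i=\theta_i$ maximizes this utility for every agent, every profile of other bids, every $\rho$ and every $t$.

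**Definition 2 (IR).** A mechanism is IR if the truthful bid gives nonnegative utility in all these circumstances.

**Theorem 1.** *Δ-UCB is DSIC and IR.*

*Proof.* Fix $i$, the other bids and $\rho$. Exploration is free and ignores bids, so only rounds $t>\gamma$ matter, and the price $p=\max_{j\ne i}s_j/\widehat\mu_i^+$ does not depend on $b_i$. In such a round the utility is

$$
(\theta_i-p)\,\mathbf 1[I_t=i]\,\rho_i(t)\ \le\ (\theta_i-p)_+\,\rho_i(t).
$$

Winning implies $b_i\ge p$ and losing implies $b_i\le p$. Hence $b_i=\theta_i$ attains the right side, which is nonnegative. ∎

We turn to regret. Dividing all values, all bids and $\Delta$ by $\theta_{\max}$ preserves the allocation and divides the regret by $\theta_{\max}$. Also, the regret is zero if $\Delta>\theta_{\max}$. **In the regret proofs we therefore take $\theta_{\max}=1$ and $\Delta\le1$.** The number $n=\lfloor\gamma/K\rfloor$ of complete cycles in the exploration schedule is at least $\lfloor x\rfloor$, and $x\ge 8\log 2>5$. Thus

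$$
n\ge5,\qquad n\Delta^2\ge 8\log T-1. \tag{1}
$$

**Lemma 1.** *Suppose that $T>\gamma$ and bids are truthful. If $W_j-W_i\ge\Delta$, then $\mathbb P(s_i\ge s_j)\le 2/T^2$.*

*Proof.* Put $f(\lambda)=\log\mathbb E\,e^{\lambda(s_i-s_j)}$ and $\epsilon=\sqrt{2\log T/n}$. The counts $N_i,N_j$ are deterministic and at least $n$. So

$$
f(0)=0,\qquad f'(0)=\mathbb E[s_i-s_j]\le\epsilon-\Delta .
$$

Up to a constant, $s_i-s_j$ is a weighted sum of independent clicks: $N_i$ with weight $\theta_i/N_i$, and $N_j$ with weight $-\theta_j/N_j$. A click with mean $\mu$ and weight $c$ contributes $\log(1-\mu+\mu e^{c\lambda})$ to $f$. The second derivative of this term is $c^2q(1-q)\le c^2/4$, where $q=\mu e^{c\lambda}/(1-\mu+\mu e^{c\lambda})$. Summing gives $f''\le 1/(2n)$.

Now use $\mathbf 1[z\ge0]\le e^{n\Delta z}$, Taylor's theorem, and $\Delta\epsilon\le\epsilon^2+\Delta^2/4$, in that order:

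$$
\log\mathbb P(s_i\ge s_j)\ \le\ f(n\Delta)\ \le\ n\Delta(\epsilon-\Delta)+\frac{n\Delta^2}{4}\ \le\ n\epsilon^2-\frac{n\Delta^2}{2}.
$$

Since $n\epsilon^2=2\log T$, (1) bounds the right side by $\tfrac12-2\log T$. Finally, $\sqrt e<2$. ∎

**Theorem 2.** *For every $T\ge2$, Δ-UCB satisfies*

$$
\mathbb E[\Delta\text{-regret}]\le\frac{8K\theta_{\max}^3\log T}{\Delta^2}.
$$

*Proof.* Each round costs at most $1$. At least $n$ of the $\gamma$ scheduled exploration rounds belong to $i_*$, so exploration costs at most $\gamma-n$.

Exploitation occurs only if $T>\gamma\ge K$. It has a cost only if $s_i\ge s_{i_*}$ for some $i$ with $W_*-W_i\ge\Delta$. By Lemma 1, its expected cost is at most $T\cdot K\cdot 2/T^2\le2$.

The total is at most $\gamma-n+2\le\gamma-3<Kx$. Undoing the normalization gives the claim. ∎

Theorems 1 and 2 together prove the main result of [10].

## 5 Extension to Multi-Slot SSA

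Now let there be $M\le K$ slots. In round $t$ the user reads down to a random depth $D_t\in[M]$, independent of $\rho$ and of the other rounds. The probabilities $\Gamma_m=\mathbb P(D_t\ge m)$ are known and satisfy

$$
1=\Gamma_1\ge\dots\ge\Gamma_M>\Gamma_{M+1}=0.
$$

Agent $i$ in slot $m$ is clicked when $D_t\ge m$ and $\rho_i(t)=1$. This is the position dependent cascade model of [10].

List the agents as $K^{(1)},\dots,K^{(K)}$ in nonincreasing order of $W_i$. Placing $i$ in slot $m$ costs $\Gamma_m(W_{K^{(m)}}-W_i)$ if this quantity is at least $\Delta$, and costs nothing otherwise. The Δ-regret is the total cost over all slots and rounds.

We analyze the mechanism of [10, Section 6.2], run with the true $\Gamma_m$. Write $g_k=\Gamma_k-\Gamma_{k+1}\ge0$, so that $\sum_{k=m}^M g_k=\Gamma_m$.

> **Δ-UCB for several slots.** Keep $x$ and $\gamma$ as before.
>
> 1. *Exploration.* In round $t\le\min(\gamma,T)$, give slot $m$ to agent $((t+m-2)\bmod K)+1$ at no charge.
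> 2. *Scores.* Compute $\widehat\mu_i^+$ and $s_i$ as in Section 4, using the observations from slot 1.
> 3. *Exploitation.* Fill the slots in decreasing order of score. Let $p_{i,k}$ be the $k$-th highest score among the agents other than $i$, divided by $\widehat\mu_i^+$, with $p_{i,K}=0$. Agent $i$ in slot $m$ pays, per click,
> $$\frac1{\Gamma_m}\sum_{k=m}^M g_k\,p_{i,k}.$$

This is the payment of [10], because for $k\ge m$ the $k$-th rival of $i$ has overall rank $k+1$.

**Theorem 3.** *The mechanism is IR for every realization of clicks and depths. It is DSIC for every $\rho$, with utility averaged over the reading depth.*

*Proof.* Fix $i$, the other bids and $\rho$. As before, only exploitation matters, and no $p_{i,k}$ depends on $b_i$. If $i$ has rank $r$, its utility in round $t$, averaged over $D_t$, is

$$
\rho_i(t)\sum_{k=1}^M g_k(\theta_i-p_{i,k})\mathbf 1[r\le k]\ \le\ \rho_i(t)\sum_{k=1}^M g_k(\theta_i-p_{i,k})_+ .
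$$

Here $r\le k$ implies $b_i\ge p_{i,k}$, and $r>k$ implies $b_i\le p_{i,k}$. So the truthful bid gives equality. The price per click is a weighted average of numbers $p_{i,k}\le b_i$, which proves IR. ∎

**Remark.** This is the sense of truthfulness supplied by the weighted VCG argument in [10], and for $M=1$ it is Definition 1. The average over depth cannot be dropped for these payments. For example, if $K=M=2$, slot 2 is free. When $D_t=2$, a top agent who pays for a click would have received the same click in slot 2 at no charge.

**Theorem 4.** *For every $T\ge2$, the multi-slot mechanism satisfies*

$$
\mathbb E[\Delta\text{-regret}]\le\Big(\sum_{m=1}^M\Gamma_m\Big)\frac{8K\theta_{\max}^3\log T}{\Delta^2}\le\frac{8KM\theta_{\max}^3\log T}{\Delta^2}.
$$

*Proof.* Slot $m$ costs at most $\Gamma_m$ per round, and the exploration schedule gives it to $K^{(m)}$ at least $n$ times. So exploration costs at most $(\gamma-n)\sum_m\Gamma_m$.

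Call $(i,l)\in[K]\times[M]$ an *inversion* if $W_{K^{(l)}}-W_i\ge\Delta$ and $s_i\ge s_{K^{(l)}}$. Suppose that $i$ has positive cost in slot $m$ during exploitation. Since $\Gamma_m\le1$, each of $K^{(1)},\dots,K^{(m)}$ has welfare at least $W_i+\Delta$. Only $m-1$ agents are ranked above $i$, so $(i,l)$ is an inversion for some $l\le m$. The cost of the slot is at most $\Gamma_m\le\Gamma_l$. Different slots hold different agents, and hence

$$
\text{cost of one exploitation round}\ \le\sum_{\text{inversions }(i,l)}\Gamma_l. \tag{2}
$$

The scores are those of the single slot mechanism, so Lemma 1 applies to each pair. The expected cost of exploitation is therefore at most $TK(2/T^2)\sum_l\Gamma_l\le2\sum_l\Gamma_l$. We conclude as before from $\gamma-n+2<Kx$. ∎

## 6 Extensions to Other Variants of Multi-Slot SSA

The proofs above are complete. This section settles what holds for two other variants in [10].

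### 6.1 Pooling the Clicks from All Slots

Algorithm 2 of [10] differs from the mechanism of Section 5 only in its index. Suppose agent $i$ was shown $N_{i,m}$ times in slot $m$ and received $C_{i,m}$ clicks there. With $N_i=\sum_mN_{i,m}$, that index is

$$
\widehat\mu_i^+=\frac1{N_i}\sum_m\frac{C_{i,m}}{\Gamma_m}+\sqrt{\frac{2\log T}{N_i^2}\sum_m\frac{N_{i,m}}{\Gamma_m^2}}. \tag{3}
$$

The proof of Theorem 3 still applies once the depths in the exploration rounds are fixed as well. The regret claim [10, Theorem 7], however, is false as stated.

**Proposition 1.** *With index (3) and $\gamma=\lceil Kx\rceil$, the expected Δ-regret can be linear in $T$.*

*Proof.* Take

$$
K=M=2,\quad \Gamma_2=\tfrac1{20},\quad \theta=(1,\tfrac12),\quad \mu=(0,1),\quad \theta_{\max}=1,\quad \Delta=\tfrac25.
$$

Then $\gamma=\lceil100\log T\rceil$, $N_i=\gamma$ and $N_{i,m}=\gamma/2+O(1)$. As $T\to\infty$, the square root in (3) tends to $\beta=\sqrt{4.01}$ for both agents. The first term in (3) has mean $\mu_i$ and variance $O(1/\gamma)$. Hence $s_1\to\beta$ and $s_2\to(1+\beta)/2<\beta$ in probability.

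With probability tending to one, agent 1 therefore holds the top slot throughout exploitation. This costs $1/2$ per round. ∎

The step that fails in [10] is Lemma 6, which overlooks the factors $\Gamma_m^{-2}$. Accounting for them in the exploration length restores the result.

**Proposition 2.** *Let $\kappa=M^{-2}\sum_m\Gamma_m^{-2}$ and $h=\lceil\kappa x\rceil$. With index (3) and $\gamma=Kh$,*

$$
\mathbb E[\Delta\text{-regret}]\le\theta_{\max}K(h+1)\sum_m\Gamma_m=O(\log T).
$$

*Proof.* Normalize as before. Now $N_{i,m}=h$ for all $i$ and $m$. So the squared click weights in each score sum to at most $\kappa/h\le1/x$, and the square root in (3) is at most $\Delta/2$.

Let $W_j-W_i\ge\Delta$ and define $f$ as in Lemma 1. Then $f'(0)\le-\Delta/2$. Clicks within a round may be dependent, so we group them by round. Let $c,d\ge0$ be the weights of a given round in $s_i$ and $s_j$. That round contributes to $f''$ the variance of an exponentially reweighted distribution on $[-d,c]$. This variance is at most $(c+d)^2/4\le(c^2+d^2)/2$. Summing over rounds gives $f''\le1/x$, and so

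$$
\log\mathbb P(s_i\ge s_j)\le f(x\Delta/2)\le-x\Delta^2/8=-\log T.
$$

By (2), exploitation has expected cost at most $K\sum_m\Gamma_m$. Exploration costs at most $Kh\sum_m\Gamma_m$. ∎

### 6.2 Unknown $\Gamma_m$

The allocation in Section 5 never uses the $\Gamma_m$. Theorem 4 therefore holds at truthful bids even when they are unknown.

Truthfulness does not survive the use of arbitrary monotone estimates in the prices, contrary to the observation in [10, Section 6.2]. Take $K=M=2$ and $\Gamma_2=1/2$, with estimate $\widehat\Gamma_2=1$. All prices are then zero, so a runner-up with positive welfare gains by bidding enough to take the top slot. Gatti et al. [5] study what can be achieved when the slot parameters must be learnt.

## 7 Conclusion

The guarantees of Δ-UCB rest on two facts. An agent's bid does not affect the prices it faces, and two agents whose welfare differs by at least $\Delta$ are misordered with probability at most $2/T^2$. The first fact gives truthfulness and individual rationality. The second gives logarithmic Δ-regret, for one slot or for several.
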